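# Sharp Sample Complexity of Critics That Serve Many Policies in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the differential action values of one policy in an ergodic Markov decision process (MDP) takes $\widetilde\Theta((|\mathcal S|t_{\rm mix}^3+|\mathcal S||\mathcal A|t_{\rm mix}^2)/\varepsilon_Q^2)$ transitions. An actor, however, calls its critic many times and chooses each policy from the earlier answers. We determine what these calls cost together. For every class $\mathcal F$ of deterministic policies, the minimax cost is, up to logarithmic factors,

$$\frac1{\varepsilon_Q^2}\sum_{s,a}\Bigl(t_{\rm mix}^3\log(1+|\mathcal F_{s,a}|)+t_{\rm mix}^2\log(1+|\mathcal F|)\Bigr),$$

where $\mathcal F_{s,a}$ consists of the policies that take action $a$ in state $s$. A single online critic attains this cost without knowing the class, even when the policies are chosen adaptively. It has no burn-in term and also handles randomized policies. Its main tool is a reusable mean estimator with inverse-square dependence on the accuracy and logarithmic dependence on the number of adaptive queries.

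## 1 Introduction

Policy mirror descent (PMD) alternates between an actor, which proposes a policy, and a critic, which evaluates it. For ergodic average-reward MDPs with a generative model, Arda and Eryilmaz [1] settled the cost of one critic call. With $S$ states and $A$ actions, uniform accuracy $\varepsilon_Q$ takes

$$\widetilde\Theta\bigl((S\,t_{\rm mix}^3+SA\,t_{\rm mix}^2)/\varepsilon_Q^2\bigr)\tag{1}$$

transitions. Their end-to-end guarantee pays this price afresh at every iteration.

The two terms of (1) have different sources. The action that the policy takes in a state costs $t_{\rm mix}^3$, and every other action costs only $t_{\rm mix}^2$. When the policy changes, so does the set of expensive actions. This raises the question we answer: *what replaces (1) when one critic must serve many policies?*

Neither obvious critic settles it. Fresh samples make the cost linear in the number of calls. A shared empirical model handles a list of policies fixed in advance, by a union bound, but an actor's policies depend on the critic's earlier errors. Making the model accurate for all policies at once removes this dependence, at a cost that we show to be of order $S^2A\,t_{\rm mix}^3/\varepsilon_Q^2$.

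**Contributions.**

- **Master lemma for data reuse.** We answer $M$ adaptive mean queries on a finite domain $\mathcal X$ to accuracy $\alpha$ from $\alpha^{-2}\log M\cdot\operatorname{polylog}(|\mathcal X|/\alpha)$ samples (Lemma 3.3). The best earlier bound we know with logarithmic dependence on $M$ scales as $\alpha^{-3}$.
- **An online critic.** We give a critic that is accurate against every actor and whose cost is governed by the policies actually submitted (Theorem 4.2).
- **Matching lower bounds.** For every class of deterministic policies, this cost is optimal up to logarithmic factors, even among critics that are told the class in advance (Theorem 4.3). This also determines the worst-case cost of $K$ calls for every $K$ (Corollary 4.5).
- **End-to-end sample complexity.** With the actor unchanged, the dependence of the tabular PMD bound of [1] on the mismatch coefficient $\bar\chi$ improves from $(St_{\rm mix}^3+SAt_{\rm mix}^2)\bar\chi^3$ to $(S\min\{\bar\chi,A\}t_{\rm mix}^3+SAt_{\rm mix}^2)\bar\chi^2$ (Theorem 4.6).

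## 2 Related work

The closest work is [1], whose Lemma 4.7 and Proposition 4.8 give (1). In episodic MDPs, Dann et al. [7] and Chen et al. [5] share samples among a given list of policies, estimating one number per policy. Yin et al. [19] and Yin and Wang [20] study offline evaluation uniformly over a policy class, where uniformity over all policies costs model-based estimators an extra factor $S$. The same factor appears in the reward-free lower bound of Jin et al. [12], which hides a distribution-learning problem in each transition row. Our lower bound combines that idea with the reset and Assouad argument of [1] and with Natarajan's dimension [14].

Data reuse is the subject of adaptive data analysis [8]. For $M$ queries at accuracy $\alpha$, Bassily et al. [3] need about $\sqrt M/\alpha^2$ or $\sqrt{\log|\mathcal X|}\log M/\alpha^3$ samples. Feldman and Steinke [10] give variance-sensitive versions of the first bound. In our problem, the first bound would lose a power of the number of calls, and the second would lose the $\varepsilon_Q^{-2}$ rate. Some dependence on the domain size is unavoidable [16]. Lyu and Talwar [13] show that $\alpha^{-3}$ is necessary if the answers must also be close to the empirical means, which we do not require.

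Our estimator uses two known devices: the lazy multiplicative updates of Hardt and Rothblum [11] and the description-length argument of Dwork et al. [9]. The further step is a chain of holdout sets along which the number of updates decays geometrically. Table 1 summarizes the resulting rates.

**Table 1.** Minimax number of transitions, multiplied by $\varepsilon_Q^2$, up to logarithmic factors ($A\ge2$).

| Work | Policies to be evaluated | Sample complexity |
|---|---|---|
| [1] | One policy | $St_{\rm mix}^3+SAt_{\rm mix}^2$ |
| This paper | $K\le A$ adaptive calls | $KSt_{\rm mix}^3+SAt_{\rm mix}^2$ |
| This paper | $K>A$ adaptive calls | $SAt_{\rm mix}^3\min\{S,\log K\}$ |
| This paper | All changes of a deterministic policy in at most $r$ states, $1\le r\le S$ | $rSAt_{\rm mix}^3$ |
| This paper | All choices between two given actions per state | $S^2t_{\rm mix}^3+S^2At_{\rm mix}^2$ |
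| This paper | All policies | $S^2At_{\rm mix}^3$ |

## 3 Problem setup and preliminaries

An MDP $(\mathcal S,\mathcal A,P,c)$ has $S$ states, $A$ actions, known costs $c(s,a)\in[0,1]$, and unknown transition rows $P_{s,a}$. A generative model returns an independent draw from any requested row. A stationary, possibly randomized policy $\pi$ induces a kernel $P_\pi$ and a cost vector $c_\pi$. For a measure $\mu$ and a function $f$, we write $\mu f:=\sum_x\mu(x)f(x)$.

**Assumption 3.1 (Ergodicity and mixing).** Every $P_\pi$ is irreducible and aperiodic, with stationary distribution $d^\pi$. A known integer $t_{\rm mix}$ satisfies $\|P_\pi^{t_{\rm mix}}(\cdot\mid s)-d^\pi\|_{\rm TV}\le1/4$ for all $\pi$ and $s$.

The distance after $k$ steps is then at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$ [1, Lemma 4.5]. Define

$$\rho(\pi):=d^\pi c_\pi,\qquad h^\pi:=\sum_{k\ge0}\bigl(P_\pi^kc_\pi-\rho(\pi)\bigr),\qquad Q^\pi(s,a):=c(s,a)-\rho(\pi)+P_{s,a}h^\pi .$$

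Summing the series gives the following standard identities.

**Fact 3.2 (Poisson equation).** We have $\rho(\pi)+h^\pi=c_\pi+P_\pi h^\pi$ and $h^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a)$. The $k$-step cost $V_k:=\sum_{i<k}P_\pi^ic_\pi$ satisfies

$$\|V_k-k\rho(\pi)-h^\pi\|_\infty\le2t_{\rm mix}2^{-\lfloor k/t_{\rm mix}\rfloor}.$$

### 3.1 Critics that serve many policies

The interaction lasts for at most $K$ calls. At each call, the actor submits a policy $\pi$, and the critic may draw further transitions before it returns $\widehat Q^\pi$. The actor may use the true MDP, its own randomness, and all earlier answers. It does not see the critic's samples.

The critic is *$(\varepsilon_Q,\delta)$-accurate* if, for every MDP satisfying Assumption 3.1 and every actor, with probability at least $1-\delta$ all its answers satisfy $\|\widehat Q^\pi-Q^\pi\|_\infty\le\varepsilon_Q$. This is the uniform critic error condition of [1, Assumption 4.1].

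For a finite set $\mathcal F$ of policies, define the *load* of a pair and the total cost by

$$\kappa_{\mathcal F}(s,a):=\int_0^1\log_2\bigl(1+|\{\pi\in\mathcal F:\pi(a\mid s)>u\}|\bigr)\,du,$$

$$\mathsf C(\mathcal F):=t_{\rm mix}^3\sum_{s,a}\kappa_{\mathcal F}(s,a)+SA\,t_{\rm mix}^2\log_2(1+|\mathcal F|).$$

For one policy, the load is $\pi(a\mid s)$, and $\mathsf C$ is the numerator of (1). For deterministic policies, the load is $\log_2(1+|\mathcal F_{s,a}|)$, where $\mathcal F_{s,a}:=\{\pi\in\mathcal F:\pi(s)=a\}$. In general,

$$\kappa_{\mathcal F}(s,a)\le\log_2(1+|\mathcal F|)\,\max_{\pi\in\mathcal F}\pi(a\mid s).\tag{2}$$

The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(2SAt_{\rm mix}/\delta)$, $\log(2t_{\rm mix}/\varepsilon_Q)$ and $\log\log(4K)$. It does not hide $\log K$ or $\log|\mathcal F|$, which can be of order $S$.

### 3.2 Master lemma for data reuse

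An *analyst* submits functions on a finite set $\mathcal X$ and receives estimates of their means under a distribution $\mu$. Like the actor, the analyst may know $\mu$ and adapt to earlier answers, but does not see the samples.

**Lemma 3.3 (Reusable mean estimator).** Let $M\ge1$ and $\delta\in(0,1)$. Each part below gives a procedure that draws i.i.d. samples from an unknown $\mu$ once and then answers up to $M$ queries. For every analyst, with probability at least $1-\delta$, all answers satisfy the stated bound.

*(i) Square-root accuracy.* Let $\alpha\in(0,1]$. Each query $f:\mathcal X\to[0,1]$ receives an answer $z\ge0$ with $|\sqrt z-\sqrt{\mu f}|\le\alpha$. The number of samples is

$$O\Bigl(\frac{L^4}{\alpha^2}\log\frac{2|\mathcal X|}{\alpha}\,\log\frac{ML}{\delta}\Bigr),\qquad L=O\Bigl(\log\frac2\alpha+\log\log(4|\mathcal X|)\Bigr).$$

*(ii) Second-moment accuracy.* Let $m\ge1$, which we call the *precision*. Each query $g:\mathcal X\to\mathbb R$ receives an answer $z$ with

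$$|z-\mu g|\le\sqrt{\mu g^2/m}+\|g\|_\infty/m .$$

The number of samples is at most $m\log(2M/\delta)\cdot\operatorname{polylog}(2m|\mathcal X|)$.

The procedure splits its samples into $L$ batches. Each batch learns a reweighting that lets it imitate the next batch on the queries it sees, and it updates this reweighting only when the imitation fails. The answers are computed from the updates alone.

The key observation is that two independent batches can be made to disagree many times only by an analyst who has learned many bits about them. These bits must pass through the updates at or above the level just below the two batches. As a result, the number of updates halves from level to level, and the last batch never affects the interaction. Appendix A gives the proof.

## 4 Analysis of the critic

### 4.1 Upper bound

The critic runs $H$ steps of policy evaluation with estimated one-step expectations. Set

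$$H:=2t_{\rm mix}\lceil\log_2(32t_{\rm mix}/\varepsilon_Q)\rceil,\qquad m:=800H^3/\varepsilon_Q^2 .$$

The next lemma is deterministic. It uses the total-variance argument of Azar et al. [2].

**Lemma 4.1 (From one-step estimates to action values).** Let $0<\varepsilon_Q\le t_{\rm mix}$ and fix $\pi$. Suppose that, for any requested $u\in\mathbb R^{\mathcal S}$, we can estimate

- **(a)** $(P_\pi u)(s)$ with error at most $\sqrt{(P_\pi u^2)(s)/m}+\|u\|_\infty/m$, and
- **(b)** $P_{s,a}u$ with error at most $2\|u\|_\infty\sqrt{H/m}$.

Then $2H$ requests of type (a) per state and one request of type (b) per pair give $\widehat Q^\pi$ with $\|\widehat Q^\pi-Q^\pi\|_\infty\le\varepsilon_Q$.

Two obstacles remain. First, for a randomized policy, one estimator per pair would make the errors of different actions add up, losing a factor $A$. Second, the critic does not know which actions later policies will use, or how often.

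We address both by grouping the actions of a state according to their current probability and their past use. Each group shares one estimator. The groups grow by the logarithmic rebuilding method of Bentley and Saxe [4].

**Theorem 4.2 (Critic upper bound).** For every $K\ge2$, $0<\varepsilon_Q\le t_{\rm mix}$ and $\delta\in(0,1)$, there is an $(\varepsilon_Q,\delta)$-accurate critic with the following property. After every call, the number of transitions it has drawn is

$$\widetilde O\bigl(\mathsf C(\mathcal F)/\varepsilon_Q^2\bigr),$$

where $\mathcal F$ is the set of policies submitted so far.

There is no additional term of order $S^2A$. For polynomially many calls, the cost is nearly linear in $SA$, so it can be far below the cost of learning the transition rows.

### 4.2 Lower bounds

The lower bounds hold for an easier task. An *$\mathcal F$-critic* is told $\mathcal F$ in advance and may sample adaptively. On every MDP satisfying Assumption 3.1, it must estimate all $Q^\pi$, $\pi\in\mathcal F$, to accuracy $\varepsilon_Q$ with probability at least $2/3$. Throughout this subsection, $S\ge3$, $t_{\rm mix}\ge4$ and $0<\varepsilon_Q\le t_{\rm mix}/768$.

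A class $\mathcal G$ of deterministic policies *shatters* $Y\subseteq\mathcal S$ if one can fix two distinct actions at each $y\in Y$ so that every way of choosing between them agrees on $Y$ with some member of $\mathcal G$. The largest size of a shattered set is the Natarajan dimension $\dim\mathcal G$. Natarajan's lemma states that $|\mathcal G|\le(SA^2)^{\dim\mathcal G}$ [14; 15, Lemma 29.4].

**Theorem 4.3 (Critic lower bound for every class).** There is a universal constant $c_0>0$ with the following property. For every nonempty class $\mathcal F$ of deterministic policies and every $\mathcal F$-critic, there is an MDP satisfying Assumption 3.1 on which the expected number of transitions is at least

$$\frac{c_0}{\varepsilon_Q^2}\Bigl(t_{\rm mix}^3\!\!\sum_{s,a:\,\mathcal F_{s,a}\ne\emptyset}\!\!(1+\dim\mathcal F_{s,a})+SA\,t_{\rm mix}^2(1+\dim\mathcal F)\Bigr)\;\ge\;\frac{c_0\,\mathsf C(\mathcal F)}{2\varepsilon_Q^2\log_2(SA)} .$$

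Since $|\mathcal F|\le A^S$, the factors $\log\log K$ hidden in Theorem 4.2 are logarithmic in $SA$. The minimax cost of every deterministic class is therefore $\widetilde\Theta(\mathsf C(\mathcal F)/\varepsilon_Q^2)$.

For randomized policies, the same construction bounds the cost of each pair.

**Proposition 4.4 (Lower bound per pair).** For every finite nonempty set $\mathcal F$ of policies, every pair $(s,a)$ and every $\mathcal F$-critic, there is an MDP satisfying Assumption 3.1 on which the expected number of draws from $P_{s,a}$ is

$$\Omega\Bigl(\bigl(t_{\rm mix}^2+t_{\rm mix}^3\max_{\pi\in\mathcal F}\pi(a\mid s)\bigr)/\varepsilon_Q^2\Bigr).$$

By (2), Theorem 4.2 is thus optimal up to logarithmic factors for every polynomial-size randomized class, among critics whose expected allocation does not depend on the MDP. We do not claim optimality for every randomized class among all critics. In the worst case over policies, no such restriction is needed.

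**Corollary 4.5 (Worst-case cost of $K$ calls).** Let $A\ge2$ and $\delta\le1/3$. The minimax number of transitions for $K$ adaptively chosen, possibly randomized policies is

$$\widetilde\Theta\Bigl(\frac{S\min\{K,A\}\,t_{\rm mix}^3+SA\,t_{\rm mix}^2}{\varepsilon_Q^2}\,\min\{S,\log_2(1+K)\}\Bigr).$$

For all policies simultaneously, it is $\widetilde\Theta(S^2A\,t_{\rm mix}^3/\varepsilon_Q^2)$.

So the second term of (1) is paid once, and the first is paid for each of the first $A$ calls. After that, the cost grows only logarithmically in $K$, until it saturates.

### 4.3 End-to-end sample complexity

PMD updates $\pi^{t+1}_s\in\arg\min_x\{\eta_t\langle\widehat Q^t_s,x\rangle+D(x,\pi^t_s)\}$ over the action simplex, where $D$ is the Bregman divergence of a Legendre function. Let $\pi^\star$ be optimal. We take the hypotheses of [1, Theorem 4.2]:

- $\pi^0$ is interior;
- $\sup_t\|d^{\pi^\star}/d^{\pi^t}\|_\infty\le\bar\chi$ for some $\bar\chi>1$;
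- $\eta_t\ge\eta_{t-1}\bar\chi/(\bar\chi-1)$ for all $t\ge0$, with $\eta_{-1}>0$.

That theorem states that, if the first $T$ critic errors are at most $\varepsilon_Q$, then

$$\rho(\pi^T)-\rho(\pi^\star)\le2(\bar\chi+1)\varepsilon_Q+(1-1/\bar\chi)^T\Psi_0,\tag{3}$$

where $\Psi_0:=\rho(\pi^0)-\rho(\pi^\star)+\sum_sd^{\pi^\star}(s)D(\pi_s^\star,\pi_s^0)/(\eta_{-1}\bar\chi)$.

**Theorem 4.6 (Tabular PMD with a shared critic).** Suppose these hypotheses hold and $\Psi_0<\infty$. For $\varepsilon,\delta\in(0,1)$, PMD with the critic of Theorem 4.2 has an $\varepsilon$-optimal last iterate with probability at least $1-\delta$, using

$$\widetilde O\bigl((S\min\{\bar\chi,A\}\,t_{\rm mix}^3+SA\,t_{\rm mix}^2)\,\bar\chi^2/\varepsilon^2\bigr)$$

transitions. Here $\widetilde O$ also hides logarithms of $\bar\chi$ and $\Psi_0$.

*Proof.* Take $\varepsilon_Q=\varepsilon/(4(\bar\chi+1))$ and $T=\lceil\bar\chi\log\max\{e,2\Psi_0/\varepsilon\}\rceil$ in (3). By (2), the loads of $T$ policies at any state sum to at most $\min\{T,A\}\log_2(1+T)$. ∎

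**Remark 4.7.** This improves [1, Theorem 4.9] for the same actor. It does not improve the cost of finding a near-optimal policy by arbitrary means, which is $\widetilde\Theta(SAt_{\rm mix}/\varepsilon^2)$ [17] and does not require an accurate critic along the way.

## 5 Conclusion

We determined the sample complexity of a uniformly accurate critic for every class of deterministic policies, and in the worst case for every number of calls. A pair pays $t_{\rm mix}^3$ times the logarithm of the number of policies that use it, and $t_{\rm mix}^2$ times the logarithm of the total number of policies. Receiving the policies one at a time from an adaptive actor adds only logarithmic factors. The cost of each individual randomized class, and the corresponding question for a single trajectory, remain open.

# Supplementary Material

**Organization.** Appendix A proves the master lemma. Appendix B constructs the critic. Appendix C proves the lower bounds and Corollary 4.5.

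## A Proof of Lemma 3.3 (Reusable mean estimator)

### A.1 The procedure

For a tolerance $\beta\in(0,1]$, set

$$\gamma:=\frac{\beta^2}{96|\mathcal X|},\qquad\Lambda:=2\log\frac2\gamma,\qquad\bar B:=\frac{6(\Lambda+2)}{\beta^2},\qquad L:=\lceil\log_2\bar B\rceil+3,$$

$$R:=2L^2M,\qquad b:=\log\frac{4LR}\delta,\qquad\zeta:=\frac1{4L\Lambda},\qquad n:=\Bigl\lceil\frac{96\,b}{\zeta\beta^2}\Bigr\rceil .$$

The allowed steps are $\Gamma:=\{\pm2^{-i}:i\ge1,\ 2^{-i}\ge\beta/12\}$, so $|\Gamma|\le2L$. Define the capped weight and its integral by

$$w(z):=e^{\min\{z,1/L\}},\qquad\phi(z):=\int_0^zw(y)\,dy\ \ge-1 .$$

Draw $L$ independent batches of $n$ samples, with empirical distributions $\hat\mu_1,\dots,\hat\mu_L$. Let $\hat\mu_0$ be the zero measure. Each level $\ell\in\{0,\dots,L-1\}$ stores a function $G_\ell:\mathcal X\to\mathbb R$, which starts at zero and persists between queries. Its potential is

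$$\Phi_\ell(G):=\hat\mu_{\ell+1}G-\hat\mu_\ell\,\phi(G)-\gamma\sum_{x\in\mathcal X}\bigl(e^{G(x)}-1\bigr).$$

**Algorithm 1 (Answering a query $f$).** Set $g_L:=f/e$. For $\ell=L-1,\dots,0$:

1. While some $\lambda\in\Gamma$ satisfies $\Phi_\ell(G_\ell+\lambda g_{\ell+1})\ge\Phi_\ell(G_\ell)+\beta^2/6$, take the smallest such $\lambda$ and replace $G_\ell$ by $G_\ell+\lambda g_{\ell+1}$. We call this an *update*.
2. Set $g_\ell:=w(G_\ell)\,g_{\ell+1}$ pointwise, and $r_\ell:=\gamma\sum_xe^{G_\ell(x)}g_{\ell+1}(x)$.

Return $z:=e\sum_{\ell<L}r_\ell$.

Since $w\le e^{1/L}$, every $g_\ell$ takes values in $[0,1]$. The samples are used only to decide which updates to make.

### A.2 Proof of part (i)

**Step 1: Each level makes at most $\bar B$ updates.** The potential starts at zero and only increases. With $v:=\max_xG_\ell(x)$, we therefore have

$$0\le\Phi_\ell(G_\ell)\le v+2-\gamma e^v.$$

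Since $v+2\le2e^{v/2}$, this gives $v\le\Lambda$. Hence $G_\ell\le\Lambda$ and $\Phi_\ell(G_\ell)\le\Lambda+2$ at all times. Each update gains at least $\beta^2/6$, so the level makes at most $\bar B$ updates in total.

**Step 2: The answer is close to the mean of the last batch.** The function $\log w$ is nondecreasing and $1$-Lipschitz. Hence $\phi(z+x)-\phi(z)\le w(z)(e^x-1)$ for $x$ of either sign. Also, $e^{\lambda g}-1\le(\lambda+\lambda^2)g$ for $g\in[0,1]$ and $|\lambda|\le1$.

When the loop at level $\ell$ ends, put $y:=\hat\mu_\ell g_\ell+r_\ell$ and $y':=\hat\mu_{\ell+1}g_{\ell+1}\le1$. Then every $\lambda\in\Gamma$ satisfies

$$\frac{\beta^2}6>\Phi_\ell(G_\ell+\lambda g_{\ell+1})-\Phi_\ell(G_\ell)\ge\lambda(y'-y)-\lambda^2y.\tag{4}$$

Taking $\lambda=-1/4$ shows that $y\le4$.

Suppose $|\sqrt y-\sqrt{y'}|>\beta$, and let $\sigma:=\sqrt y+\sqrt{y'}\in(\beta,3]$. There is a step $\lambda\in\Gamma$ with the sign of $y'-y$ and with $|\lambda|\sigma\in(\beta/4,\beta/2]$. For this step, the right side of (4) is at least $|\lambda|\sigma(\beta-|\lambda|\sigma)\ge3\beta^2/16$, a contradiction. Thus $|\sqrt y-\sqrt{y'}|\le\beta$.

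Now let $z_\ell:=\hat\mu_\ell g_\ell+\sum_{j=\ell}^{L-1}r_j$. The pair $(z_\ell,z_{\ell+1})$ arises from $(y,y')$ by adding the same nonnegative number to both entries. Hence $|\sqrt{z_\ell}-\sqrt{z_{\ell+1}}|\le\beta$. Since $z=ez_0$ and $\hat\mu_Lf=ez_L$,

$$\bigl|\sqrt z-\sqrt{\hat\mu_Lf}\bigr|\le\sqrt e\,L\beta.\tag{5}$$

**Step 3: A fixed function has small potential.** We first show that

$$e^{\zeta z}+e^{-\zeta\phi(z)}\le2\qquad\text{for all }z\le\Lambda.\tag{6}$$

If $z\le1/L$, put $x:=\phi(z)=e^z-1\in(-1,1]$. Taylor's theorem gives

$$e^{\zeta z}=(1+x)^\zeta\le1+\zeta x-\frac{\zeta(1-\zeta)x^2}8,\qquad e^{-\zeta x}\le1-\zeta x+\zeta^2x^2 .$$

These imply (6) because $\zeta\le1/9$.

If $1/L\le z\le\Lambda$, then $\phi(z)\ge(1+\frac1{2L})z$ and $\zeta z\le\frac1{4L}$. The left side of (6) is then at most $2-\zeta z/(2L)+2\zeta^2z^2\le2$.

Now fix $1\le\ell\le L-1$ and a function $G\le\Lambda$. By independence, the AM–GM inequality and (6),

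$$\mathbb E\exp\bigl(\zeta n(\hat\mu_{\ell+1}G-\hat\mu_\ell\phi(G))\bigr)=\bigl(\mu e^{\zeta G}\cdot\mu e^{-\zeta\phi(G)}\bigr)^n\le1 .$$

The last term of $\Phi_\ell$ contributes at most $\gamma|\mathcal X|=\beta^2/96$. Markov's inequality therefore gives, for every integer $k\ge0$,

$$\Pr\bigl(\Phi_\ell(G)>(k+1)\beta^2/48\bigr)\le e^{-(k+1)b}.\tag{7}$$

**Step 4: Replaying the interaction.** Condition on the analyst's randomness, so that each query is a function of the earlier answers. Let $B_\ell$ be the total number of updates at level $\ell$. Put $T_\ell:=\sum_{j=\ell}^{L-1}B_j$, with $T_L:=0$.

Fix $\ell\in\{1,\dots,L\}$ and condition on batches $1,\dots,\ell-1$. A *record* is a sequence of triples (query index, level, step) whose levels are at least $\ell-1$. There are at most $R^k$ records of length $k$.

Given a record $\omega$, define its *replay* as follows. The levels $\ell-1,\dots,L-1$ make exactly the updates listed in $\omega$, and the lower levels follow Algorithm 1. Those lower levels use only batches $1,\dots,\ell-1$. Hence the replay is determined by $\omega$ and the conditioning, and it does not involve batches $\ell,\dots,L$. If $\omega$ lists the actual updates of levels $\ell-1,\dots,L-1$, then it has length $T_{\ell-1}$ and its replay is the actual interaction.

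Suppose $\ell\le L-1$, and let $G^\omega$ be the final function of level $\ell$ in the replay. Apply (7) to every $\omega$ with $G^\omega\le\Lambda$, taking $k$ to be the length of $\omega$. The total failure probability is at most

$$\sum_{k\ge0}R^ke^{-(k+1)b}\le2e^{-b}\le\frac\delta{2L}.$$

By Step 1, the actual final function satisfies $G_\ell\le\Lambda$, and it has $\Phi_\ell(G_\ell)\ge B_\ell\beta^2/6$. So, with probability at least $1-\delta/2$,

$$B_\ell\le\frac{T_{\ell-1}+1}8\qquad\text{for all }1\le\ell\le L-1.\tag{8}$$

**Step 5: The top level makes no updates.** On the event (8), we show by downward induction that $T_\ell\le T_{\ell-1}/2$ for $1\le\ell\le L$. This is clear for $\ell=L$.

If $T_{\ell+1}\le T_\ell/2$, then $T_\ell\le2B_\ell\le(T_{\ell-1}+1)/4$. This is at most $T_{\ell-1}/2$ when $T_{\ell-1}\ge1$. When $T_{\ell-1}=0$, also $T_\ell=0$.

In particular, $T_0\le2B_0\le2\bar B$, and so $T_{L-1}\le2^{2-L}\bar B<1$. Thus $T_{L-1}=0$.

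**Step 6: The last batch is accurate.** Take $\ell=L$ in Step 4. The replay of the empty record produces at most $M$ queries, which do not depend on batch $L$. For each fixed $f:\mathcal X\to[0,1]$,

$$\Pr\bigl(|\sqrt{\hat\mu_Lf}-\sqrt{\mu f}|>\beta\bigr)\le2e^{-n\beta^2}\le\frac\delta{2M}.$$

This is the multiplicative Chernoff bound, combined with $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$.

On the event (8), Step 5 shows that these queries are the actual ones. Together with (5), with probability at least $1-\delta$ all answers satisfy

$$|\sqrt z-\sqrt{\mu f}|\le(\sqrt e\,L+1)\beta\le2L\beta.$$

Finally, choose $\beta$ to be the largest power of $1/2$ with $2L\beta\le\alpha$. Then $\beta\ge\alpha/(4L)$, and $L$ has the stated order. The number of samples is $Ln=O(L^4\Lambda b/\alpha^2)$. ∎

### A.3 Proof of part (ii)

Answer $0$ if $g=0$. Otherwise, rescale so that $\|g\|_\infty=1$. Let $J:=\lceil\log_2(2m)\rceil$ and $\alpha:=1/(4\sqrt{Jm})$. For $0\le j<J$, define

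$$f_j^\pm:=2^j|g|\,\mathbf 1\{2^{-j-1}<\pm g\le2^{-j}\}\in[0,1].$$

The sum $\sum_j2^{-j}(f_j^+-f_j^-)$ differs from $g$ by at most $1/(2m)$ pointwise. Moreover, $\sum_{j,\pm}4^{-j}\mu f_j^\pm\le2\mu g^2$.

Submit these $2J$ functions to the procedure of part (i), run with query budget $2JM$, and return the corresponding combination of the answers. Each answer has error at most $2\alpha\sqrt{\mu f_j^\pm}+\alpha^2$. By Cauchy–Schwarz, the total error is at most

$$2\alpha\sqrt{2J\cdot2\mu g^2}+4\alpha^2+\frac1{2m}\le\sqrt{\frac{\mu g^2}m}+\frac1m .\qquad∎$$

## B Proofs of the upper bound

### B.1 Proof of Lemma 4.1 (From one-step estimates to action values)

**Centered backups.** Starting from $v_0:=0$, we construct $v_k\in[0,k]^{\mathcal S}$ for $k\le H$. Write $\sigma_k^2:=P_\pi v_k^2-(P_\pi v_k)^2$.

At a state $s$, first request an estimate of $(P_\pi v_k)(s)$ and clip it to $[0,k]$. The result $z$ has error at most $2H/\sqrt m$. Next request an estimate for $u:=v_k-z$, which satisfies

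$$\|u\|_\infty\le H,\qquad\sqrt{(P_\pi u^2)(s)}\le\sigma_k(s)+2H/\sqrt m .$$

Add $z$ to this estimate, clip to $[0,k]$, and add $c_\pi(s)$. This defines $v_{k+1}(s)$, and

$$v_{k+1}=c_\pi+P_\pi v_k+\xi_k,\qquad|\xi_k|\le\frac{\sigma_k}{\sqrt m}+\frac{3H}m.\tag{9}$$

**Total variance.** Fix $k\le H$ and $s$. Let $X:=\sum_{i<k}(P_\pi^{k-1-i}|\xi_i|)(s)$, so that $|v_k(s)-V_k(s)|\le X$. By (9),

$$\sigma_i^2=P_\pi v_i^2-v_{i+1}^2+(v_{i+1}-P_\pi v_i)(v_{i+1}+P_\pi v_i)\le P_\pi v_i^2-v_{i+1}^2+2H(1+|\xi_i|).$$

Apply $P_\pi^{k-1-i}$ and sum over $i<k$. The first two terms telescope to $-v_k^2\le0$, which leaves

$$\sum_{i<k}(P_\pi^{k-1-i}\sigma_i^2)(s)\le2H(H+X).$$

Cauchy–Schwarz, (9) and $\varepsilon_Q\le H$ now give

$$X\le\sqrt{\frac{2H^2(H+X)}m}+\frac{3H^2}m\le\frac{\varepsilon_Q}{20}+\frac X{40}+\frac{3\varepsilon_Q}{800}.$$

Hence $X\le\varepsilon_Q/16$.

**Removing the average cost.** By Fact 3.2 and the choice of $H$, we have $\|v_k-k\rho(\pi)-h^\pi\|_\infty\le\varepsilon_Q/8$ for $k\in\{H/2,H\}$. Fix any state $s_0$ and set

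$$\hat h:=2v_{H/2}-v_H,\qquad\hat\rho:=\frac2H\bigl(v_H(s_0)-v_{H/2}(s_0)\bigr).$$

Their errors are at most $3\varepsilon_Q/8$ and $\varepsilon_Q/20$, respectively. Since $\|\hat h\|_\infty\le H$, a request of type (b) estimates $P_{s,a}\hat h$ with error at most $2\varepsilon_Q/\sqrt{800}<\varepsilon_Q/8$. Adding $c(s,a)-\hat\rho$ gives $\widehat Q^\pi(s,a)$, with total error below $\varepsilon_Q$. ∎

### B.2 Proof of Theorem 4.2 (Critic upper bound)

A repeated policy receives its stored answer, so we may assume that all submitted policies are distinct. Set

$$J_0:=\lceil\log_2t_{\rm mix}\rceil,\qquad I_0:=\lceil\log_2\log_2K\rceil,\qquad W:=(J_0+1)(I_0+1)(\lfloor\log_2A\rfloor+1).$$

**Construction.** At a call with policy $\pi$, each pair $(s,a)$ receives two labels.

- Its *scale* is the largest $j\in\{0,\dots,J_0\}$ with $\pi(a\mid s)\le2^{-j}$.
- Its *age* is the least $i\ge0$ such that the pair has had this scale in at most $2^{2^i}$ calls, including the present one. Thus $i\le I_0$.

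The critic keeps a list of actions for every triple $(s,j,i)$. It appends $a$ to the list given by the current labels of $(s,a)$, unless $a$ is already there.

Each list is then cut into consecutive *blocks*, whose sizes are the powers of two in the binary expansion of its length, largest first. Every block occupies a dyadic interval of positions. Over the whole interaction, a list therefore has at most $2A$ different blocks, and each entry belongs to at most $1+\log_2A$ of them.

In the present call, a pair is *served* by the current block that contains it in the list given by its labels. At most $W$ blocks serve the pairs of any one state.

When a block $\mathcal B$ of list $(s,j,i)$ first appears, the critic starts an estimator from Lemma 3.3(ii) on fresh samples. Each sample is a pair $(a,s')$, with $a$ uniform on $\mathcal B$ and $s'\sim P_{s,a}$. With $r_j:=Wm2^{-j}$, the estimator has

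$$\text{precision }r_j|\mathcal B|,\qquad\text{query budget }A\,2^{2^i}(2H+A),\qquad\text{failure probability }\frac\delta{2SAW}.$$

Its answer to a query $g$, multiplied by $|\mathcal B|$, estimates $\sum_{a\in\mathcal B}P_{s,a}g(a,\cdot)$ with error at most

$$\sqrt{\frac1{r_j}\sum_{a\in\mathcal B}P_{s,a}\,g(a,\cdot)^2}+\frac{\|g\|_\infty}{r_j}.\tag{10}$$

**Answering requests.** The critic runs the procedure of Lemma 4.1.

For a request of type (a) at $s$, it queries every block that serves a pair at $s$ and adds the estimates. The query is $g(a,s')=\pi(a\mid s)u(s')$ for the actions served by the block, and zero for its other actions. Served actions satisfy $\pi(a\mid s)\le2^{-j}$, so (10) is at most

$$\sqrt{\frac1{Wm}\sum_{a\text{ served}}\pi(a\mid s)P_{s,a}u^2}+\frac{\|u\|_\infty}{Wm}.$$

Summing over at most $W$ blocks and applying Cauchy–Schwarz gives condition (a).

For a request of type (b), the critic queries the block serving $(s,a)$ with $g(a',s')=\mathbf 1\{a'=a\}u(s')$. Since $r_j\ge m/H\ge1$, the bound (10) gives condition (b).

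**Accuracy.** A block of age $i$ serves each of its actions in at most $2^{2^i}$ calls. It receives at most $2H+A$ queries per call, so its budget is respected.

Condition on the history up to the creation of a block. Its samples are fresh, and the rest of the system sees them only through its answers. The actor, the critic and all other blocks therefore act together as an analyst in the sense of Lemma 3.3.

A block is identified by its list and its interval of positions, so there are at most $2SAW$ possible blocks. By a union bound, (10) holds for all queries with probability at least $1-\delta$. Lemma 4.1 then applies to every call.

**Sample complexity.** A block with labels $(j,i)$ draws $\widetilde O(m2^{-j}2^i|\mathcal B|)$ transitions. Charge them equally to its actions.

Let $N_{s,a,j}$ be the number of calls so far in which $(s,a)$ had scale $j$. The pair reaches age $i\ge1$ at this scale only if $N_{s,a,j}>2^{2^{i-1}}$. The sum of $2^i$ over the ages it has reached is therefore at most $4\log_2(1+N_{s,a,j})$. The total number of transitions is thus

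$$\widetilde O\Bigl(m\sum_{s,a}\sum_{j=0}^{J_0}2^{-j}\log_2(1+N_{s,a,j})\Bigr).$$

For $j<J_0$, scale $j$ implies $\pi(a\mid s)>2^{-j-1}$. The $j$th term is then at most four times the part of the integral $\kappa_{\mathcal F}(s,a)$ over $[2^{-j-2},2^{-j-1}]$. The term $j=J_0$ is at most $\log_2(1+|\mathcal F|)/t_{\rm mix}$. Since $m=\widetilde O(t_{\rm mix}^3/\varepsilon_Q^2)$, the total is $\widetilde O(\mathsf C(\mathcal F)/\varepsilon_Q^2)$. ∎

## C Proofs of the lower bounds

### C.1 A helper lemma

Set $p:=2/t_{\rm mix}\le1/2$ and $\Delta:=192p\,\varepsilon_Q\le1/2$.

**Construction.** Fix the costs, and split the states into *sources* and *targets*. Declare some pairs $(s,a)$, with $s$ a source, to be *hard*. Each hard pair has

- a jump probability $q_{s,a}\in(0,1/2]$,
- $D=D_{s,a}\ge1$ disjoint pairs of targets $(y_i,y_i')$, and
- a hidden vector $\theta\in\{-1,1\}^D$.

Different hard pairs may use the same targets. For all other pairs, put $q_{s,a}:=0$. With $\mathsf u$ the uniform distribution on $\mathcal S$, define

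$$P_{s,a}:=(1-p-q_{s,a})\delta_s+p\,\mathsf u+q_{s,a}\,\nu^\theta,\qquad\nu^\theta(y_i):=\frac{1+\Delta\theta_i}{2D},\quad\nu^\theta(y_i'):=\frac{1-\Delta\theta_i}{2D}.$$

Every row dominates $p\,\mathsf u$, and $(1-p)^{t_{\rm mix}}\le e^{-2}<1/4$. So Assumption 3.1 holds for every choice of the hidden vectors.

Call a hard pair *exposed* by $\mathcal F$ if, for every $\sigma\in\{-1,1\}^D$, some $\pi\in\mathcal F$ satisfies both of the following:

1. The vector $(c_\pi(y_i)-c_\pi(y_i'))_{i\le D}$ equals $\sigma$ or $-\sigma$.
2. Either $q_{s,a}=1/2$, or $\pi(a\mid s)q_{s,a}=\sum_{a'}\pi(a'\mid s)q_{s,a'}=p$.

**Lemma C.1 (Cost of an exposed pair).** Draw all hidden vectors independently and uniformly. For every $\mathcal F$-critic and every exposed pair, the number $N_{s,a}$ of draws from $P_{s,a}$ satisfies

$$\mathbb E N_{s,a}\ge\frac{D_{s,a}}{24\,q_{s,a}\Delta^2}.$$

*Proof.* Write $q=q_{s,a}$, and condition on the hidden vectors of all other pairs.

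**Step 1: Separation.** Let $P$ and $P'$ correspond to $\theta$ and $\theta'$, at Hamming distance $k$. Choose $\pi$ as in the definition of exposure, with $\sigma=\theta'$. Write $(\rho,h,Q)$ and $(\rho',h',Q')$ for its values in the two MDPs. Put $E:=\|Q'-Q\|_\infty$ and $g:=h'-h$, so that $\|g\|_\infty\le E$ by Fact 3.2.

At a target $y$, the Poisson equation gives $h(y)=(c_\pi(y)-\rho)/p+\mathsf uh$. Hence $X:=(P'_{s,a}-P_{s,a})h$ satisfies

$$|X|=\frac{q\Delta k}{Dp}.$$

Subtracting the two Poisson equations gives

$$\rho'-\rho=(P'_\pi-I)g+(P'_\pi-P_\pi)h.\tag{11}$$

Evaluating (11) at a target shows that $|\rho'-\rho|\le2pE$.

If $q=1/2$, use the identity $Q'(s,a)-Q(s,a)=X+P'_{s,a}g-(\rho'-\rho)$. It gives $|X|\le3E$.

In the other case, $\pi$ leaves $s$ with probability at most $2p$. Evaluating (11) at $s$ gives $\pi(a\mid s)|X|\le2pE+4pE$.

Both cases yield

$$E\ge\frac{\Delta k}{6Dp}=\frac{32\,\varepsilon_Qk}D.\tag{12}$$

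**Step 2: Decoding.** Let $\hat\theta$ be any vector for which the critic's output is accurate for all of $\mathcal F$, or a fixed vector if there is none. When the critic succeeds, (12) with $E\le2\varepsilon_Q$ shows that $\hat\theta$ has at most $D/16$ wrong coordinates. Its expected number of wrong coordinates is therefore at most

$$\frac23\cdot\frac D{16}+\frac D3=\frac{3D}8.$$

**Step 3: Assouad assembly.** Flip one coordinate of $\theta$. Revealing which of the three mixture components produced a draw can only increase the KL divergence. The divergence per draw from $P_{s,a}$ is therefore at most

$$\frac{q\Delta}D\log\frac{1+\Delta}{1-\Delta}\le\frac{3q\Delta^2}D .$$

Draws from other rows contribute nothing. By the chain rule, the divergence between the two transcript laws is at most $3q\Delta^2\,\mathbb E_\theta N_{s,a}/D$.

Every test between two equally likely laws errs with probability at least $\frac12(1-{\rm TV})$. Summing over the coordinates as in Assouad's lemma [18], and applying Pinsker's and Jensen's inequalities, we obtain

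$$\frac{3D}8\ge\frac D2\Bigl(1-\sqrt{\frac{3q\Delta^2\,\mathbb EN_{s,a}}{2D}}\Bigr).$$

Rearranging, and averaging over the other hidden vectors, proves the lemma. ∎

### C.2 Proof of Theorem 4.3 (Critic lower bound for every class)

We apply one argument twice. In each case, we attach a subclass $\mathcal G_{s,a}\subseteq\mathcal F$ to every pair and use a common jump probability $q$:

- **(I)** $\mathcal G_{s,a}:=\mathcal F_{s,a}$ and $q:=p$.
- **(II)** $\mathcal G_{s,a}:=\mathcal F$ and $q:=1/2$.

The hard pairs will be those with $s$ a source and $\mathcal G_{s,a}\ne\emptyset$. In both cases, every $\pi\in\mathcal G_{s,a}$ satisfies the second exposure condition. For each nonempty $\mathcal G_{s,a}$, fix a shattered set $Y_{s,a}$ of size $d_{s,a}:=\dim\mathcal G_{s,a}$, together with its two actions at each state.

**Step 1: One MDP for all pairs.** Different pairs have different shattered sets, so we choose the costs and targets at random. Reserve two uniformly random distinct states $y^+,y^-$ as targets, with costs $1$ and $0$ under all actions. Make each remaining state a source or a target independently, with equal probability. Give each of its actions an independent uniform cost in $\{0,1\}$.

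Call $y\in Y_{s,a}$ *live* if it is an unreserved target and its two chosen actions have different costs. Let $Z_{s,a}$ be the number of live states. By shattering, $\mathcal G_{s,a}$ realizes every pattern of costs in $\{0,1\}$ on these states.

If $Z_{s,a}\ge2$, arrange the live states into $\lfloor Z_{s,a}/2\rfloor$ disjoint pairs. Otherwise, use the single pair $(y^+,y^-)$. In either case the hard pair is exposed, and

$$D_{s,a}=\max\{1,\lfloor Z_{s,a}/2\rfloor\}\ge\frac{Z_{s,a}+1}4 .$$

**Step 2: Counting.** A given state $s$ is a source with probability $\frac12(1-2/S)\ge1/6$. Given this event and the reserved states, at least $d_{s,a}-3$ elements of $Y_{s,a}$ are each live with probability $1/4$. Hence

$$\mathbb E[D_{s,a}\mid s\text{ is a source}]\ge\frac{d_{s,a}+1}{16}.$$

Some outcome of the random choices therefore satisfies

$$\sum_{\text{hard }(s,a)}D_{s,a}\ge\frac1{96}\sum_{s,a:\,\mathcal G_{s,a}\ne\emptyset}(1+\dim\mathcal G_{s,a}).$$

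**Step 3: Conclusion.** Fix this outcome, and sum Lemma C.1 over the hard pairs. All expectations refer to the same prior, so some choice of the hidden vectors forces at least $\sum D_{s,a}/(24q\Delta^2)$ expected draws.

Since $\Delta=384\varepsilon_Q/t_{\rm mix}$, case (I) gives the first term of the theorem and case (II) gives the second. The larger of the two is at least half their sum.

The final inequality follows from Natarajan's lemma, which gives $\log_2(1+|\mathcal G|)\le2(1+\dim\mathcal G)\log_2(SA)$ for every nonempty $\mathcal G$. ∎

### C.3 Proof of Proposition 4.4 (Lower bound per pair)

Make $(s,a)$ the only hard pair. Give it one pair of targets, with constant costs $1$ and $0$. Let $\bar\pi:=\max_{\pi\in\mathcal F}\pi(a\mid s)$, and define the jump probability by $1/q_{s,a}:=\max\{2,\bar\pi/p\}$.

A policy attaining $\bar\pi$ exposes the pair. Since $1/q_{s,a}\ge1+\bar\pi t_{\rm mix}/4$, Lemma C.1 gives the claim. ∎

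### C.4 Proof of Corollary 4.5 (Worst-case cost of $K$ calls)

**All policies.** Draw $n$ transitions from each row. For a distribution $\mu$ on $\mathcal S$ and its empirical distribution $\hat\mu$, the method of types gives $\Pr({\rm KL}(\hat\mu\|\mu)>x)\le(n+1)^Se^{-nx}$ [6, Theorem 11.2.1]. So, for some $n=\widetilde O(Sm)$, with probability at least $1-\delta$ every row satisfies

$$\sum_{s'}\bigl(\sqrt{\hat\mu(s')}-\sqrt{\mu(s')}\bigr)^2\le{\rm KL}(\hat\mu\|\mu)\le\frac1{4m}.$$

Write $\hat\mu-\mu=2\sqrt\mu(\sqrt{\hat\mu}-\sqrt\mu)+(\sqrt{\hat\mu}-\sqrt\mu)^2$. Cauchy–Schwarz then gives, for all $u$ simultaneously,

$$|\hat\mu u-\mu u|\le\sqrt{\mu u^2/m}+\|u\|_\infty/m .$$

This implies condition (b) of Lemma 4.1. Averaging over actions and applying Jensen's inequality gives condition (a) for every policy. Hence $\widetilde O(S^2At_{\rm mix}^3/\varepsilon_Q^2)$ transitions suffice for all policies.

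Conversely, the class of all deterministic policies has $\dim\mathcal F_{s,a}=S-1$. Theorem 4.3 gives the matching lower bound.

**Upper bound for $K$ calls.** If $K>A$ and $\log_2(1+K)>S$, use the bound for all policies. Otherwise, use Theorem 4.2, the bound (2), and $\sum_a\max_{\pi\in\mathcal F}\pi(a\mid s)\le\min\{K,A\}$. When $K\le A$, the factor $\log_2(1+K)$ is at most $\log_2(2A)$ and is absorbed by $\widetilde O$.

**Lower bound for $K$ calls.** If $K\le A$, apply Theorem 4.3 to $K$ distinct constant policies. They have $\mathsf C(\mathcal F)\ge KSt_{\rm mix}^3+SAt_{\rm mix}^2$.

If $K>A$, identify $\mathcal A$ with $\mathbb Z/A\mathbb Z$. Choose a set $Z\subseteq\{0,1\}^{\mathcal S}$ of $\min\{\lfloor K/A\rfloor,2^{S-1}\}$ vectors that vanish at one fixed state. Consider the policies $s\mapsto a_0+z_s$, for $a_0\in\mathcal A$ and $z\in Z$. They are distinct, there are at most $K$ of them, and $|\mathcal F_{s,a}|=|Z|$ for every pair. Moreover,

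$$\min\{S,\log_2(1+K)\}\le\log_2(2A)+\log_2(1+|Z|)\le2\log_2(2A)\log_2(1+|Z|).$$

Theorem 4.3 completes the proof. ∎
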